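\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bw}{\mathcal{B}_+^\omega}
\newcommand{\Uw}{\mathcal{U}_+^\omega}
\newcommand{\Lw}{\mathcal{L}_+^\omega}
\newcommand{\Cw}{\mathcal{C}_+^\omega}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\begin{center}
{\bf\Large Epstein-Zin dynamic programming with exponents\\[3pt]
of equal sign: a proof from one inequality}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
Ja\'skiewicz and Nowak (2024) showed that a power substitution makes the
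Epstein-Zin Bellman operator a contraction in a weighted supremum norm, and
that an optimal stationary policy exists. They assume that the risk aversion
$\gamma$ and the inverse elasticity of substitution $\rho$ lie on the same
side of $1$, together with compactness, continuity and growth conditions.
Their result consists of four theorems, with four operators and two different
contraction arguments. We derive all four from one inequality. A suitable
power of the aggregator is a norm, and its triangle inequality gives
monotonicity, the growth bound and contractivity at once. The moduli of
contraction are unchanged, and the constants in three of the error bounds are
corrected. The same inequality proves optimality among history-dependent
policies. For $\rho,\gamma>1$, existence and optimality require only upper
semicontinuity of the utility and of the action sets.

\section{Introduction}

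The theory of additive discounted utility rests on one observation: if the
continuation value rises by at most $t$, then the present value rises by at
most $\beta t$, where $\beta\in[0,1)$ is the discount factor. This is the
condition of \citet{blackwell}. \citet{den} built an abstract theory of
dynamic programming on monotone contractions, while \citet{wessels} and
\citet{boyd} handled unbounded utilities with a weight function $\omega$. For
an operator $T$ and a constant $\delta<1$, the weighted condition reads
\begin{equation}\label{black}
w\le z+t\omega\quad\Longrightarrow\quad Tw\le Tz+\delta t\omega
\qquad(t\ge0).
\end{equation}

The preferences of \citet{ez}, which build on \citet{kp}, replace the additive
recursion by
$$
V_n=\Big[(1-\beta)u_n^{1-\rho}
+\beta\big(\E_nV_{n+1}^{1-\gamma}\big)^{\frac{1-\rho}{1-\gamma}}
\Big]^{\frac1{1-\rho}}.
$$
Here $u_n$ is the per-period utility, $1/\rho$ is the elasticity of
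intertemporal substitution and $\gamma$ is the relative risk aversion. In these
units (\ref{black}) generally fails, and other tools have been used.
\citet{mm} work with the Thompson metric, \citet{rs1,rs2} with the fixed point
theorem of \citet{du}, and \citet{bvv} with that of Tarski.

\citet{jn} found that Banach's theorem suffices when $\rho$ and $\gamma$ lie
on the same side of $1$. Under compactness, continuity and weighted growth
conditions, one of the substitutions $w=v^{1-\gamma}$ and $w=v^{1-\rho}$ turns
the Bellman operator into a contraction. They state one theorem for each of
the four orderings of the parameters. For two orderings they use a norm on
$\R^2$, and for the other two Minkowski's inequality for integrals.

We know of no other proof of this result in its full generality. \citet{lu}
obtain a contraction in a model with finitely many actions by bounding the
derivative of the transformed aggregator. \citet{jn26} use subhomogeneity and
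also cover $\rho,\gamma$ on opposite sides of $1$, but their Epstein-Zin
theorem needs a utility that is bounded and bounded away from zero. \citet{ms}
allow unbounded consumption. They evaluate a given consumption process and
prove uniqueness among the utilities comparable with it.

This paper gives a simpler proof of the result of \citet{jn}. Let $p$ be
whichever of $1-\rho$ and $1-\gamma$ is closer to zero. Then
$\alpha=(1-\rho)/p$ and $\kappa=(1-\gamma)/p$ are both at least $1$, and the
recursion becomes
$$
V_n^p=\Big[(1-\beta)(u_n^p)^\alpha
+\beta\,\|V_{n+1}^p\|_\kappa^\alpha\Big]^{1/\alpha},
$$
where $\|\cdot\|_\kappa$ is the conditional $L^\kappa$-norm. For every ordering
of the parameters, the right-hand side is a norm of the pair
$(u_n^p,V_{n+1}^p)$ (a seminorm if $\beta=0$). Its triangle inequality yields
(\ref{black}), and every estimate that we need is an instance of
(\ref{black}).

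The two substitutions, and the idea of obtaining a contraction from a triangle
inequality, are due to \citet{jn}. Our contribution is the single nested norm
and its use in the one-sided form (\ref{black}). This removes the division
into cases and the separate growth estimates. For non-stationary policies it
also removes a theorem on interchanging limits and maxima. Verifying a
Blackwell condition through subadditivity of the certainty equivalent is in
the spirit of \citet{mm}. Monotone changes of variable are studied in general
by \citet{werner}, \citet{ss} and \citet{sz}. Our comparison of stationary
policies is the argument of \citet{den}.

Section \ref{model} describes the model, states the main theorem and extends
it to history-dependent policies. Section \ref{proofs} contains the whole
proof of the main theorem. Section \ref{remarks} compares it with the original
proof and explains the corrections to the error bounds. Section \ref{concl}
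concludes.

\section{The decision model and main results}\label{model}

\subsection{Preliminaries}

Let $S$ and $A$ be Borel spaces, that is, non-empty Borel subsets of Polish
spaces. Let $\K\subset S\times A$ be a Borel set whose sections
$A(s)=\{a:(s,a)\in\K\}$ are non-empty. We write $\Phi$ for the set of Borel
maps $f:S\to A$ with $f(s)\in A(s)$ for all $s$. The correspondence
$s\mapsto A(s)$ is \emph{upper semicontinuous} if
$\{s:A(s)\cap D\ne\emptyset\}$ is closed for every closed $D\subset A$. It is
\emph{continuous} if, in addition, this set is open for every open $D$.

Fix a continuous function $\omega:S\to[1,\infty)$ and put
$\|w\|_\omega=\sup_{s}|w(s)|/\omega(s)$ for any function $w$ on $S$. Let $\Bw$
be the set of non-negative Borel functions of finite norm. Its upper
semicontinuous, lower semicontinuous and continuous members form the sets
$\Uw$, $\Lw$ and $\Cw$. All four are complete metric spaces, because the map
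$w\mapsto w/\omega$, its inverse and uniform limits preserve each of these
kinds of regularity. The zero function is denoted by $\hat0$.

Apart from basic real analysis, we use two classical results.

\medskip
\noindent{\bf Banach's theorem.} \emph{Let $T$ be a $\delta$-contraction of a
non-empty complete metric space $(X,d)$ into itself, where $0\le\delta<1$.
Then $T$ has exactly one fixed point $x_*$, and
$d(T^nx,x_*)\le\delta^nd(Tx,x)/(1-\delta)$ for all $x\in X$ and $n\ge1$.}

\medskip
\noindent{\bf The maximum theorem} (\citealp[Lemma 17.30 and
Theorem 17.31]{ab}; \citealp[Corollary 1]{bp}).
\emph{Let $s\mapsto A(s)$ be upper semicontinuous with compact values, and let
$\varphi:\K\to\R$ be upper semicontinuous. Then
$m(s)=\max_{a\in A(s)}\varphi(s,a)$ is upper semicontinuous, and there is
$f\in\Phi$ with $m(s)=\varphi(s,f(s))$ for all $s$. If $\varphi$ and
$s\mapsto A(s)$ are continuous, then so is $m$.}

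\subsection{The model and stationary recursive utilities}

Throughout, $\beta\in[0,1)$ and either $\rho,\gamma\in(0,1)$ or
$\rho,\gamma>1$. Let $p$ be whichever of $1-\rho$ and $1-\gamma$ is closer to
zero, and put
$$
\alpha=\frac{1-\rho}{p}\ge1,\qquad \kappa=\frac{1-\gamma}{p}\ge1,\qquad
\theta=\frac{1-\gamma}{1-\rho}=\frac\kappa\alpha .
$$
Utilities take values in $J$, where $J=[0,\infty)$ if $p>0$ and $J=(0,\infty)$
if $p<0$. For either sign, $x\mapsto x^p$ is a homeomorphism of $J$ onto
itself, and
\begin{equation}\label{order}
x\le y\iff px^p\le py^p\qquad(x,y\in J).
\end{equation}

The decision process has state space $S$, and $A(s)$ is the set of actions
available at $s$. The transition probability $q$ from $\K$ to $S$ is Feller:
$\int g\,dq(\cdot|s,a)$ is continuous on $\K$ for every bounded continuous
$g$. The per-period utility $u:\K\to J$ is upper semicontinuous, and
$r=(1-\beta)u^{1-\rho}$. We make the following assumptions.
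\begin{itemize}
\item[(C1)] The correspondence $s\mapsto A(s)$ is upper semicontinuous and has
compact values.
\item[(C2)] There is $M>0$ such that $r(s,a)\le M\omega(s)^\alpha$ on $\K$.
\item[(C3)] The integral $\int\omega^\kappa\,dq(\cdot|s,a)$ is continuous on
$\K$ and is at most $c\,\omega(s)^\kappa$, where $c\ge1$ and
$c\beta^\theta<1$.
\end{itemize}
The modulus of contraction will be
$$
\delta=\beta^{1/\alpha}c^{1/\kappa}=(c\beta^\theta)^{1/\kappa}<1 .
$$

Let $\V$ be the set of functions $v:S\to J$ with $v^p\in\Bw$. For $v\in\V$ and
$(s,a)\in\K$, the Epstein-Zin aggregator is
$$
H(s,a,v)=\bigg[r(s,a)+\beta\Big(\int v^{1-\gamma}\,dq(\cdot|s,a)
\Big)^{1/\theta}\bigg]^{\frac1{1-\rho}}\in J .
$$
The integral is finite by (C3), since $v^{1-\gamma}=(v^p)^\kappa$.

\begin{definition}
A function $v\in\V$ solves the \emph{Bellman equation} if
\begin{equation}\label{bell}
v(s)=\max_{a\in A(s)}H(s,a,v),\qquad s\in S.
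\end{equation}
It is a \emph{value function} of the stationary policy $f\in\Phi$ if
$v(s)=H(s,f(s),v)$ for all $s$.
\end{definition}

\subsection{The main result on stationary policies}

For $w\in\Bw$ and $(s,a)\in\K$ put
$$
G(s,a,w)=\bigg[r(s,a)+\beta\Big(\int w^\kappa\,dq(\cdot|s,a)
\Big)^{\alpha/\kappa}\bigg]^{1/\alpha}.
$$
The values of $G$ lie in $J$, because $r>0$ when $p<0$. Moreover,
\begin{equation}\label{conj}
H(s,a,v)^p=G(s,a,v^p),\qquad v\in\V .
\end{equation}
Define the operators $F$ and $F_f$, $f\in\Phi$, by
$$
p\,Fw(s)=\sup_{a\in A(s)}p\,G(s,a,w),\qquad F_fw(s)=G(s,f(s),w).
$$
Thus $F$ maximises $G$ if $p>0$ and minimises it if $p<0$. Let $\X$ be the set
of $w\in\Bw$ for which $pw$ is upper semicontinuous, so that $\X=\Uw$ if $p>0$
and $\X=\Lw$ if $p<0$.

\begin{theorem}\label{main}
Let $\rho,\gamma\in(0,1)$ or $\rho,\gamma>1$, and assume {\rm(C1)--(C3)}.
\begin{itemize}
\item[$(a)$] $F$ is a $\delta$-contraction of $\X$ into itself. Its unique
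fixed point $w_*$ satisfies
\begin{equation}\label{rate}
\|F^n\hat0-w_*\|_\omega\le\frac{\delta^n}{1-\delta}\,M^{1/\alpha},
\qquad n\ge1.
\end{equation}
If $u$ and $s\mapsto A(s)$ are continuous, the same holds with $\Cw$ in place
of $\X$.
\item[$(b)$] The function $v_*=w_*^{1/p}$ is the only solution of the Bellman
equation in $\V$.
\item[$(c)$] There is $f_*\in\Phi$ such that $v_*(s)=H(s,f_*(s),v_*)$ for all
$s\in S$.
\item[$(d)$] Every $f\in\Phi$ has exactly one value function $v_f\in\V$. Any
$f_*$ as in $(c)$ is optimal, that is, $v_f\le v_*=v_{f_*}$ for all
$f\in\Phi$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{proofs}.

\begin{remark}\label{cases}
Theorems 1--4 of \citet{jn} are the following instances of Theorem \ref{main}.
In row $i$, our $F$ is their operator $F_i$.
$$
\begin{array}{c|c|c|c|c|c}
i&\text{parameters}&p&(\alpha,\kappa)&\delta&\text{space}\\ \hline
1&0<\rho<\gamma<1&1-\gamma&(1/\theta,1)&c\beta^\theta&\Uw\\
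2&0<\gamma<\rho<1&1-\rho&(1,\theta)&c^{1/\theta}\beta&\Uw\\
3&1<\rho<\gamma&1-\rho&(1,\theta)&c^{1/\theta}\beta&\Cw\\
4&1<\gamma<\rho&1-\gamma&(1/\theta,1)&c\beta^\theta&\Cw
\end{array}
$$
Each of their conditions (A1) and (B1) implies (C1). Their bound
$r\le M\omega$ in (A2) and (B2) implies (C2), as $\omega\ge1$ and
$\alpha\ge1$. Their conditions (A3), (A4), (B4) and (B3) are (C3) in rows 1,
2, 3 and 4, respectively. In rows 3 and 4 they also assume that
$s\mapsto A(s)$ is continuous and that $r$, hence $u$, is positive and
continuous. So the last sentence of $(a)$ applies. Their error bounds are
compared with (\ref{rate}) in Subsection \ref{bounds}.
\end{remark}

\begin{remark}
Uniqueness in $(b)$ has to refer to a growth class, as it does implicitly in
\citet{jn}. Suppose that $S=\{1,2,\dots\}$, the state moves from $s$ to $s+1$,
$u\equiv1$ and $\beta>0$. Then $v(s)=(1+C\beta^{-s})^{1/(1-\rho)}$ satisfies
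(\ref{bell}) for every $C\ge0$; see \citet[Section 3.4]{ms}.
\end{remark}

\subsection{An extension to history-dependent policies}

A \emph{policy} is a sequence $\pi=(\pi_k)$ of Borel maps that assign an
action $\pi_k(h_k)\in A(s_k)$ to each history $h_k=(s_1,a_1,\dots,s_k)$. We
regard a function on $S$ as a function of the last state of a history. Let
$\W_k$ be the set of non-negative Borel functions of $h_k$ that are bounded by
a multiple of $\omega$. For $W\in\W_{k+1}$ put
$$
F_{\pi_k}W(h_k)=G\big(s_k,\pi_k(h_k),W(h_k,\pi_k(h_k),\cdot)\big).
$$
The $n$-stage utility is
$$
U_n(\pi)=(\Psi_n\hat0)^{1/p},\qquad\text{where }
\Psi_n=F_{\pi_1}\cdots F_{\pi_n}.
$$
The proof below shows that this composition is well defined. By (\ref{conj}),
$U_n(\pi)$ results from backward recursion with $H$, started from the
last-period utility $r^{1/(1-\rho)}$. For Markov policies this is the
definition of \citet{jn}, so the next theorem contains their Theorems 5 and 6.

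\begin{theorem}\label{hist}
Under the assumptions of Theorem \ref{main}, the pointwise limit
$U(\pi)=\lim_nU_n(\pi)$ exists for every policy $\pi$, and
$U(\pi)\le v_*=U(f_*)$.
\end{theorem}

\begin{proof}
We use Theorem \ref{main} and Lemma \ref{key}, both proved in
Section \ref{proofs} independently of this subsection. With $h_k$ held fixed,
the lemma says that $T=F_{\pi_k}$ satisfies (\ref{black}) on $\W_{k+1}$. Also
$F_{\pi_k}\hat0\le M^{1/\alpha}\omega$, and integration against $q$ preserves
Borel measurability. Hence $F_{\pi_k}$ is a monotone map of $\W_{k+1}$ into
$\W_k$, and
$$
\Psi_n\hat0\le\Psi_{n+1}\hat0\le M^{1/\alpha}(1+\delta+\dots+\delta^n)\,\omega .
$$
So $\Psi_n\hat0$ increases to a $J$-valued function $W_\pi$, and
$U(\pi)=W_\pi^{1/p}$. Applying (\ref{black}) $n$ times to
$\hat0\le w_*\le\hat0+\|w_*\|_\omega\,\omega$ gives
$$
\Psi_n\hat0\le\Psi_nw_*\le\Psi_n\hat0+\delta^n\|w_*\|_\omega\,\omega ,
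$$
so $\Psi_nw_*\to W_\pi$ as well. Now $pF_{\pi_k}w_*\le pFw_*=pw_*$ for every
$k$. By monotonicity, $p\Psi_nw_*\le pw_*$ for either sign of $p$, with
equality if $\pi=(f_*,f_*,\dots)$. Let $n\to\infty$ and use (\ref{order}).
\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofs}

The first lemma is the only estimate in the proof.

\begin{lemma}\label{key}
If $w,z\in\Bw$, $t\ge0$ and $w\le z+t\omega$, then
$$
G(s,a,w)\le G(s,a,z)+\delta t\,\omega(s),\qquad(s,a)\in\K .
$$
\end{lemma}

\begin{proof}
Fix $(s,a)$, and let $\|\cdot\|_\kappa$ be the norm of
$L^\kappa=L^\kappa(q(\cdot|s,a))$. For $(x,g)\in\R\times L^\kappa$ put
$$
N(x,g)=\big(|x|^\alpha+\beta\|g\|_\kappa^\alpha\big)^{1/\alpha}.
$$
This is the $\ell^\alpha$-norm of the pair of seminorms
$(|x|,\beta^{1/\alpha}\|g\|_\kappa)$. The $\ell^\alpha$-norm is increasing on
the non-negative quadrant, so $N$ is a seminorm, and it is non-decreasing in
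$g\ge0$. With $x=r(s,a)^{1/\alpha}$ we get
$$
G(s,a,w)=N(x,w)\le N(x,z+t\omega)\le N(x,z)+tN(0,\omega).
$$
Here $N(x,z)=G(s,a,z)$, and
$N(0,\omega)=\beta^{1/\alpha}\|\omega\|_\kappa\le\delta\omega(s)$ by (C3).
\end{proof}

The second lemma is the usual semicontinuity check, the same as for additive
utility; compare \citet[Lemma 8.5.5]{hll}.

\begin{lemma}\label{reg}
If $w\in\X$, then $pG(\cdot,\cdot,w)$ is upper semicontinuous on $\K$. If $w$
and $u$ are continuous, then it is continuous.
\end{lemma}

\begin{proof}
A lower semicontinuous $g\ge0$ on $S$ is an increasing limit of bounded
continuous functions. Hence $\int g\,dq$ is lower semicontinuous on $\K$, by
the Feller property and monotone convergence. If $w$ is lower semicontinuous,
take $g=w^\kappa$. If $w$ is upper semicontinuous, take
$g=\|w\|_\omega^\kappa\,\omega^\kappa-w^\kappa$ and recall that
$\int\omega^\kappa dq$ is finite and continuous. Thus $\int w^\kappa dq$
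inherits each kind of semicontinuity from $w$. Also $pr$ is upper
semicontinuous, being a continuous increasing function of $u$. Both claims
follow, because $G$ is a continuous non-decreasing function of $r$ and
$\int w^\kappa dq$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
$(a)$ Let $T$ be $F$ or one of the operators $F_f$. The inequality of
Lemma \ref{key} survives taking a supremum or an infimum over $a$, or putting
$a=f(s)$. So $T$ satisfies (\ref{black}) on $\Bw$. By (C2),
$\|T\hat0\|_\omega\le M^{1/\alpha}$. The choice $z=\hat0$, $t=\|w\|_\omega$
shows that $Tw$ has finite norm. The choice $t=\|w-z\|_\omega$, used in both
directions, gives
\begin{equation}\label{contr}
\|Tw-Tz\|_\omega\le\delta\|w-z\|_\omega,\qquad w,z\in\Bw .
\end{equation}
By Lemma \ref{reg} and the maximum theorem, $F$ maps $\X$ into itself, and
under the additional continuity assumptions it maps $\Cw$ into itself.
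Banach's theorem with $x=\hat0$ gives $(a)$.

$(b)$ and $(c)$ The maximum theorem for $pG(\cdot,\cdot,w_*)$ provides
$f_*\in\Phi$ such that
$$
pw_*(s)=pG(s,f_*(s),w_*)\ge pG(s,a,w_*),\qquad(s,a)\in\K .
$$
In particular $w_*$ takes values in $J$, so $v_*=w_*^{1/p}\in\V$. By
(\ref{order}) and (\ref{conj}), the last display says that
$v_*(s)=H(s,f_*(s),v_*)\ge H(s,a,v_*)$. This proves $(c)$ and shows that $v_*$
solves (\ref{bell}). If $v\in\V$ is any solution, then (\ref{order}) and
(\ref{conj}) give $F(v^p)=v^p$, and (\ref{contr}) forces $v^p=w_*$.

$(d)$ The operator $F_f$ preserves Borel measurability, so it is a
$\delta$-contraction of $\Bw$ into itself. Its unique fixed point $w_f$ takes
values in $J$. By (\ref{conj}), $v_f=w_f^{1/p}$ is the only value function of
$f$ in $\V$. In particular $v_{f_*}=v_*$. Finally,
$pF_fw_*\le pFw_*=pw_*$, and $F_f$ is monotone by (\ref{black}) with $t=0$.
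Hence $pF_f^nw_*\le pw_*$ for all $n$, for either sign of $p$. In the limit
$pw_f\le pw_*$, which by (\ref{order}) means $v_f\le v_*$.
\end{proof}

\section{Remarks on the original proof and its error bounds}\label{remarks}

\subsection{Comparison of the proofs}

\citet{jn} prove a growth estimate and a contraction estimate for $\theta<1$,
and then a second pair of estimates for $\theta>1$. They carry out the fixed
point argument and the comparison of policies for each of four operators.
Non-stationary policies take two further proofs, written for Markov policies.
The one for $\rho,\gamma>1$ interchanges a limit and a maximum by means of
Proposition 10.1 in \citet{schal}.

Here Lemma \ref{key} replaces the four estimates, and (\ref{order}) lets one
argument serve for both maximisation and minimisation. Iterating the lemma
shows that the terminal value has an effect of order $\delta^n$ under every
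policy. That is why Theorem \ref{hist} needs neither Sch\"al's result nor a
reduction to Markov policies.

Minkowski's inequality is still used, and part $(a)$ in fact implies it. To
see this, let $\theta>1$, let $S$ be finite, and let there be one action, with
$q(\cdot|s,a)=\mu$ for all $s$. Take any $\omega$ with $\min\omega=1$, put
$c=\int\omega^\theta d\mu$, and let $\beta>0$ be small. Then
$Fw=r+\beta\|w\|_{L^\theta(\mu)}$ and $\delta=\beta\|\omega\|_{L^\theta(\mu)}$.
For the pair $w+\omega$ and $w$, the contraction property reads
$$
\|w+\omega\|_{L^\theta(\mu)}\le\|w\|_{L^\theta(\mu)}+\|\omega\|_{L^\theta(\mu)} .
$$

\subsection{The constants in the error bounds}\label{bounds}

We refer to the rows of the table in Remark \ref{cases}. In row 2, the bound
(\ref{rate}) is exactly the one stated by \citet{jn}.

In row 3 they print the denominator $1-c\beta$ in place of
$1-c^{1/\theta}\beta$. If $c\beta<1$, then (\ref{rate}) implies the printed
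bound, since $c^{1/\theta}\le c$. The assumptions also allow $c\beta\ge1$, for
instance $\theta=c=2$ and $\beta=0.6$. The printed bound is then negative or
undefined, so this is evidently a misprint.

In rows 1 and 4 they print $M$ in place of $M^{1/\alpha}=M^\theta$. If
$M\ge1$, which can always be arranged by enlarging $M$, then (\ref{rate})
implies the printed bound. For $M<1$ the printed bound can fail.

\begin{example}
Take one state and one action, with $\omega=c=1$, $r=M=1/100$, $\beta=1/4$ and
$\theta=1/2$. Then $Fw=(M+w^2/4)^{1/2}$, $\delta=1/2$ and $w_*=2\sqrt{M/3}$.
Therefore
$$
|F\hat0-w_*|=\Big(\frac2{\sqrt3}-1\Big)\sqrt M>0.015,
\qquad\text{whereas}\qquad\frac{\delta}{1-\delta}\,M=0.01 .
$$
\end{example}

\section{Conclusions}\label{concl}

When $\rho$ and $\gamma$ lie on the same side of $1$, a power of the
Epstein-Zin aggregator is a seminorm of the transformed current utility and
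continuation value. Under (C1)--(C3), its triangle inequality gives
Blackwell's condition with a weight. The six theorems of \citet{jn}, with the
error bounds corrected as above, then follow by the arguments used for
additive utility. If $\rho$ and $\gamma$ lie on opposite sides of $1$, no
choice of $p$ makes both $\alpha$ and $\kappa$ positive. That case is outside
their theorems and ours.

\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{ab} Aliprantis, C.D., Border, K.C., 2006.
Infinite Dimensional Analysis: A Hitchhiker's Guide, 3rd ed. Springer.

\bibitem[Blackwell(1965)]{blackwell} Blackwell, D., 1965. Discounted dynamic
programming. Ann. Math. Statist. 36, 226--235.

\bibitem[Bloise et~al.(2024)]{bvv} Bloise, G., Le Van, C., Vailakis, Y., 2024.
Do not blame Bellman: it is Koopmans' fault. Econometrica 92, 111--140.

\bibitem[Boyd(1990)]{boyd} Boyd, J.H., 1990. Recursive utility and the Ramsey
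problem. J. Econom. Theory 50, 326--345.

\bibitem[Brown and Purves(1973)]{bp} Brown, L.D., Purves, R., 1973. Measurable
selections of extrema. Ann. Statist. 1, 902--912.

\bibitem[Denardo(1967)]{den} Denardo, E.V., 1967. Contraction mappings in the
theory underlying dynamic programming. SIAM Rev. 9, 165--177.

\bibitem[Du(1990)]{du} Du, Y., 1990. Fixed points of increasing operators in
ordered Banach spaces and applications. Applicable Analysis 38, 1--20.

\bibitem[Epstein and Zin(1989)]{ez} Epstein, L.G., Zin, S.E., 1989.
Substitution, risk aversion, and the temporal behavior of consumption and
asset returns: a theoretical framework. Econometrica 57, 937--969.

\bibitem[Hern\'andez-Lerma and Lasserre(1999)]{hll} Hern\'andez-Lerma, O.,
Lasserre, J.B., 1999. Further Topics on Discrete-Time Markov Control
Processes. Springer.

\bibitem[Ja\'skiewicz and Nowak(2024)]{jn} Ja\'skiewicz, A., Nowak, A.S., 2024.
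Stochastic dynamic programming under recursive Epstein-Zin preferences.
arXiv preprint, October 2024.

\bibitem[Ja\'skiewicz and Nowak(2026)]{jn26} Ja\'skiewicz, A., Nowak, A.S.,
2026. On the Bellman equation in recursive stochastic dynamic programming with
the CES aggregator. arXiv:2607.23475.

\bibitem[Kreps and Porteus(1978)]{kp} Kreps, D.M., Porteus, E.L., 1978.
Temporal resolution of uncertainty and dynamic choice theory. Econometrica 46,
185--200.

\bibitem[Lu et~al.(2024)]{lu} Lu, J., Luo, Y., Saito, K., Xin, Y., 2024. Did
Harold Zuercher have time-separable preferences? arXiv:2406.07809.

\bibitem[Marinacci and Montrucchio(2010)]{mm} Marinacci, M., Montrucchio, L.,
2010. Unique solutions for stochastic recursive utilities. J. Econom. Theory
145, 1776--1804.

\bibitem[Montrucchio and Stanca(2026)]{ms} Montrucchio, L., Stanca, L., 2026.
Uniqueness of recursive utility with unbounded consumption and non-expected
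utility. arXiv:2610.03157.

\bibitem[Ren and Stachurski(2020)]{rs1} Ren, G., Stachurski, J., 2020. Dynamic
programming with recursive preferences: optimality and applications.
arXiv:1812.05748v4.

\bibitem[Ren and Stachurski(2021)]{rs2} Ren, G., Stachurski, J., 2021. Dynamic
programming with value convexity. Automatica 130, 109641.

\bibitem[Sargent and Stachurski(2024)]{ss} Sargent, T.J., Stachurski, J., 2024.
Dynamic Programming: Finite States. arXiv:2401.10473.

\bibitem[Sch\"al(1975)]{schal} Sch\"al, M., 1975. Conditions for optimality in
dynamic programming and for the limit of $n$-stage optimal policies to be
optimal. Z. Wahrsch. Verw. Gebiete 32, 179--196.

\bibitem[Stachurski and Zhang(2026)]{sz} Stachurski, J., Zhang, J., 2026.
Isomorphic dynamic programs. arXiv:2605.22076.

\bibitem[Werner(2024)]{werner} Werner, J., 2024. Ordinal representations and
properties of recursive utilities. Working paper, University of Minnesota.

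\bibitem[Wessels(1977)]{wessels} Wessels, J., 1977. Markov programming by
successive approximations with respect to weighted supremum norms. J. Math.
Anal. Appl. 58, 326--335.

\end{thebibliography}
\end{document}
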